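# How much does the class of priors matter? A reversion law for robust empirical Bayes estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delatte (2026a) combines an experimental estimator with a possibly biased observational one by maximizing the marginal likelihood over the least favorable priors of a class of sets of priors on the bias. We ask how far the choice of class can move the estimate. We allow any class whose sets only bound the size of the bias from above and whose least favorable priors run continuously from zero bias to arbitrarily large bias. If $D$ is the difference between the two estimators, the combined estimator equals the experimental one plus $\kappa\sigma_{\rm RCT}^2/D$. For large $|D|$, and uniformly over classes, $\kappa$ lies between $0.213\ldots$ and $3.163\ldots$ up to a vanishing error. Both constants are sharp. The logarithmic average of $\kappa$ always tends to $1$, and $\kappa\to1$ for the moment, support, and contamination classes. All these estimators therefore share one bound on their mean squared error and revert to the experiment when the bias is large. Minimax regret estimators do the opposite: they approach their worst-case risk at arbitrarily large biases.

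KEYWORDS: adaptive estimation; robust Bayes; empirical Bayes; least favorable priors

## 1 Introduction

### 1.1 Motivation and results

A researcher with a small randomized controlled trial (RCT) and a large observational study must decide how far to move the first estimate toward the second. Delatte (2026a) derives this decision from a set of priors on the bias of the observational study, and notes that freedom to pick the set invites manipulation. The robust empirical Bayes estimator of that paper lets the data pick. From a class of sets, it selects the one whose least favorable prior has the highest marginal likelihood. But the researcher still chooses the class. How much can that choice matter?

The question is hard because least favorable priors rarely have a closed form. For the support and contamination classes they are discrete and computed numerically. To our knowledge, it was not even known whether the resulting estimators have bounded risk. The simulations in Delatte (2026a) do suggest a pattern. Three very different classes give nearly the same empirical Bayes risk, while the minimax regret estimators form a separate group.

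Our first contribution is an answer for an infinite-dimensional collection of classes, which we call regular. Write the robust empirical Bayes estimator as

$$\hat g=\hat\tau_{\rm RCT}+\kappa(D/\sigma)\,\frac{\sigma_{\rm RCT}^2}{D},\qquad D=\hat\tau_{\rm OS}-\hat\tau_{\rm RCT},\quad \sigma^2=\operatorname{Var}D. \tag{1}$$

We prove that, uniformly over regular classes,

$$0.213\ldots-o(1)\le\kappa(x)\le3.163\ldots+o(1)\qquad\text{as }|x|\to\infty,$$

and that neither constant can be improved. A class can raise $\kappa$ at some values of $x$ only by lowering it at others, because $\int_1^T\kappa(x)\,dx/x=\log T+O(1)$. For the three classes of Delatte (2026a), $\kappa(x)\to1$.

Our second contribution is the tool behind this law. We show that the marginal density of an exact least favorable prior, rescaled as it spreads out, converges along subsequences *together with its derivative* to a log-concave limit. An extremal property of the squared cosine among these limits yields the two constants.

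Our third contribution separates the two approaches to adaptation. The risk of a minimax regret estimator returns to its supremum at infinity. No robust empirical Bayes estimator of a regular class is therefore a minimax regret estimator.

Section 2 sets up the problem and Section 3 describes the least favorable priors. Section 4 contains the reversion law (Theorem 4.1), and Section 5 treats minimax regret. The proofs are in Appendix A.

### 1.2 Literature review

For the second-moment class, the estimator is the nonnegative garrote of Breiman (1995), whose empirical Bayes derivation appears in Figueiredo and Nowak (2001). Delatte (2026a, Remark 4.4) reports that a companion manuscript, Delatte (2026b), bounds its regret. We know of no guarantee for any other class. Likelihood selection of a prior from a robustness class is studied by Berger and Berliner (1986), and the envelope of the likelihoods is the object of Shtarkov (1987).

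Bounded or vanishing shrinkage of large observations is classical for explicit heavy-tailed priors; see Dawid (1973), Johnstone and Silverman (2004), and Carvalho, Polson, and Scott (2010). Our priors are defined only implicitly and are often compactly supported. The minimax regret approach is due to Bickel (1984) and Armstrong, Kline, and Sun (2025).

The closest antecedent of our shape theorem is Bickel (1981), who proved weak convergence of the rescaled least favorable prior for a bounded mean. Barletta and Dytso (2026) bound the number and size of its atoms. Weak convergence does not control the Bayes rule at a given point, and the rules of discrete least favorable priors do oscillate (Koenker and Gu, 2026). Our main technical task is to show that the oscillation is negligible at the relevant scale.

The limiting differential equation is the Euler equation familiar from minimizing Fisher information (Huber, 1974). We also use Sturm comparison, a posterior version of the localization formula for Schrödinger operators (Cycon, Froese, Kirsch, and Simon, 1987), and a score bound of Jiang and Zhang (2009).

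**Notation.** Priors are written $\Pi$, and $\pi$ is the number. The standard normal density is $\phi$, and $Pf=\phi*f$ for a function or measure $f$. For $D\sim\mathcal N(b,1)$, let $R(h,b)=\mathbb E(h(D)-b)^2$ and $B(h,\Pi)=\int R(h,b)\,d\Pi(b)$.

A prior has marginal density $\psi=P\Pi$, score $s=\psi'/\psi$, and Bayes rule $h_\Pi(x)=x+s(x)$. Its Bayes risk is $B(h_\Pi,\Pi)=1-I(\psi)$, where $I(\psi)=\int s^2\psi$ (Brown, 1971). It is *least favorable* in a set $\Gamma$ if it maximizes the Bayes risk over $\Gamma$.

## 2 Robust empirical Bayes estimators for solid sets of priors

### 2.1 Gaussian model

We observe independent $\hat\tau_{\rm RCT}\sim\mathcal N(\tau,\sigma_{\rm RCT}^2)$ and $\hat\tau_{\rm OS}\sim\mathcal N(\tau+b,\sigma_{\rm OS}^2)$ with known positive variances. We choose units so that $\sigma^2=\sigma_{\rm RCT}^2+\sigma_{\rm OS}^2=1$, and put $w=\sigma_{\rm RCT}^2$.

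Every translation-equivariant estimator of $\tau$ has the form $g=\hat\tau_{\rm RCT}+w(D-h(D))$. Since $\hat\tau_{\rm RCT}+wD$ is independent of $D$,

$$\operatorname{MSE}(g)=w\sigma_{\rm OS}^2+w^2R(h,b)=\sigma_{\rm RCT}^2+w^2\big(R(h,b)-1\big). \tag{2}$$

This is the reduction in Section 2.1 of Delatte (2026a).

### 2.2 Solid sets and regular classes

Call a set $\Gamma$ of priors **solid** if it is convex and, whenever it contains $\Pi$, it contains every $\Pi'$ such that

$$\Pi'(|b|>t)\le\Pi(|b|>t)\quad\text{for all }t\ge0.$$

A solid set expresses the belief that the bias is not too large. It may impose any number of upper bounds on absolute moments, tail probabilities, or the support. Let $\mathcal L$ be the collection of priors that are least favorable in some solid set.

Let $\{\Gamma(\eta):\eta\in S\}$ be a class of solid sets with least favorable priors $\Pi_\eta$, marginals $\psi_\eta$, and scores $s_\eta$. Call the class **regular** if:

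1. the priors $\Pi_\eta$ include a weakly continuous path $(\Pi^t)_{0\le t<1}$ with $\Pi^0=\delta_0$ and $\Pi^t([-T,T])\to0$ as $t\to1$ for every $T$;
2. the supremum $\bar\psi(x)=\sup_\eta\psi_\eta(x)$ is attained for every $x$.

The first condition says that the class covers the bias–variance trade-off without gaps. The second ensures that the estimator is defined. The index set is arbitrary and the sets need not be nested.

For any choice of maximizer $\hat\eta(x)$, put

$$\hat h(x)=x+s_{\hat\eta(x)}(x),\qquad \kappa(x)=x\,(x-\hat h(x)).$$

The robust empirical Bayes estimator is $\hat g=\hat\tau_{\rm RCT}+w(D-\hat h(D))$, which is (1).

### 2.3 The three standard classes

The classes in Delatte (2026a) are

$$\Gamma_1(M)=\{\Pi:\mathbb E_\Pi b^2\le M\},\quad \Gamma_2(m)=\{\Pi:\Pi([-m,m])=1\},\quad \Gamma_3(\varepsilon)=\{\Pi:\Pi(\{0\})\ge\varepsilon\},$$

with $M,m\ge0$ and $0<\varepsilon\le1$. Each of these sets has a least favorable prior (Bickel, 1983; Johnstone, 2019; Delatte, 2026a, Section 2.4). For $\Gamma_1(M)$ it is $\mathcal N(0,M)$.

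**Proposition 2.1.** *The three classes are regular.*

## 3 The shape of least favorable priors

Suppose for a moment that the marginals formed a smooth scale family $\lambda f(\lambda x)$. The first-order condition for $\lambda$ would read $1+xs(x)=0$, so $\kappa=1$ whatever $f$ is. In fact the marginals change shape along the class and carry ripples from the atoms of the priors. This section controls both effects.

A **profile** is an even, continuous probability density $f$ that is positive exactly on an interval $(-t^*,t^*)$, with $1<t^*\le\infty$, and has the following properties. The function $y=f'/f$ is locally Lipschitz on $(0,t^*)$, it satisfies $\limsup_{t\downarrow0}y(t)\le0$, and

$$2y'+y^2=W\quad\text{a.e. on }(0,t^*),\text{ for some nondecreasing }W. \tag{3}$$

Normal, Laplace, and squared cosine densities are examples.

**Theorem 3.1.** *Let $\Pi_n\in\mathcal L$ have marginals $\psi_n$, let $L_n\to\infty$, and put $f_n(t)=L_n\psi_n(L_nt)$. Suppose that $\liminf f_n(1)>0$, or that $\int_{|t|>1}f_n$ stays in a compact subset of $(0,1)$. Then, along a subsequence, $f_n$ converges in $L^1$ to a profile $f$, and $(f_n,f_n')\to(f,f')$ locally uniformly on $(0,t^*)$.*

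The next result ties the height of a profile to its slope.

**Proposition 3.2.** *Every profile $f$ is log-concave, and $\kappa_f=-f'(1)/f(1)$ is positive. If $\theta\in(0,\pi/2)$ solves $2\theta\tan\theta=\kappa_f$, then*

$$\tfrac12\kappa_fe^{-\kappa_f}\le f(1)\le\frac{2\theta}{\pi}\cos^2\theta. \tag{4}$$

*Moreover, $\int_{|t|>1}f\le1/2$ if $\kappa_f\ge1$, and $\int_{|t|>1}f>1/20$ if $\kappa_f\le1$.*

The Laplace density attains the lower bound in (4), and the squared cosine attains the upper bound.

**Remark 3.1.** Bickel (1981) proved that, under the least favorable prior of $\Gamma_2(m)$, the law of $b/m$ converges weakly to the density $\cos^2(\pi t/2)$ on $[-1,1]$. Theorem 3.1 strengthens this. If $m\to\infty$ and $x/m\to2\theta/\pi\in(0,1)$, then

$$x\psi_m(x)\to\frac{2\theta}{\pi}\cos^2\theta,\qquad -x\,s_m(x)\to2\theta\tan\theta. \tag{5}$$

## 4 The reversion law

### 4.1 Sharp bounds for all regular classes

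Let $\theta_-<\theta_+$ be the two roots in $(0,\pi/2)$ of $\theta\cos^2\theta=\pi/(4e)$. Define

$$\kappa_-=2\theta_-\tan\theta_-=0.213\ldots,\qquad \kappa_+=2\theta_+\tan\theta_+=3.163\ldots,$$

and $c^*=\max_{0<\theta<\pi/2}(2\theta/\pi)\cos^2\theta=0.262\ldots$.

**Theorem 4.1.** *There are an absolute constant $C$ and a function $\rho$ tending to zero at infinity such that the following hold for every regular class, every choice of maximizers, and every $x\ne0$.*

1. $\kappa_--\rho(|x|)\le\kappa(x)\le\kappa_++\rho(|x|)$, *and* $|x-\hat h(x)|\le\min(|x|,C/|x|)$.
2. $\frac1{2e}-\rho(|x|)\le|x|\bar\psi(x)\le c^*+\rho(|x|)$.
3. *$\hat h$ is nondecreasing, and* $\left|\int_1^T\kappa(x)\,\frac{dx}{x}-\log T\right|\le C$ *for all $T\ge1$.*

The idea of the proof is as follows. A path from priors that are too narrow for the observation $x$ to priors that are too wide must pass through one with $-xs(x)=1$. By the lower bound in (4), that prior has likelihood at least about $1/(2e|x|)$. The selected prior does at least as well, and the upper bound in (4) then restricts its slope.

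**Theorem 4.2.** *We have $\kappa(x)\to1$ as $|x|\to\infty$ for the moment class, for the contamination class, and for every regular class that contains all the sets $\Gamma_2(m)$. Moreover, $|x|\bar\psi(x)$ tends to $1/(2e)$ in the second case and to $c^*$ in the third.*

**Proposition 4.3.** *For the regular class consisting of all the sets $\Gamma_3(\varepsilon)$ and the sets $\Gamma_2(k!)$, $k\ge1$, the limit points of $\kappa(x)$ as $x\to\infty$ fill $[\kappa_-,\kappa_+]$.*

The four constants $\kappa_-$, $\kappa_+$, $1/(2e)$, and $c^*$ are therefore sharp. When the two studies disagree strongly, researchers who use different regular classes report estimates that differ by less than $3\sigma_{\rm RCT}^2/|D|$.

**Remark 4.1.** Convexity cannot replace solidity. Add to the moment class the sets of all priors on $\{0,a\}$, for $a=2,4,8,\dots$. Their least favorable priors are $(\delta_0+\delta_a)/2$. For large $a$, this prior is selected whenever $x-a\in[\sqrt{\log a},\sqrt{\log a}+2]$, because its likelihood there is $a^{-1/2+o(1)}$. Then $\hat h(x)\le a$, and the risk at the midpoint of that interval exceeds $\frac12\log a$.

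**Remark 4.2.** A finite grid of sets is not regular. For a finite grid of support bounds, $\hat h$ is bounded and the risk is unbounded. However, Theorem 3.1 gives $s(x)=O(1/|x|)$ for any selection from $\mathcal L$ that keeps $|x|\psi(x)$ away from zero. By (5), the geometric grid $m=2^k$ already has this property.

**Remark 4.3.** The constant $C$ and the rate $\rho$ come from compactness and are not explicit. The class in Proposition 4.3 is not nested, and we do not determine the best constants for nested classes.

### 4.2 Bias and mean squared error

**Corollary 4.4.** *The following hold uniformly over regular classes, with an absolute constant $C$.*

1. $|\operatorname{MSE}(\hat g)-\sigma_{\rm RCT}^2|\le C\sigma_{\rm RCT}^2/(1+|b|)$ *for all $b$.*
2. $\kappa_--o(1)\le b\operatorname{Bias}(\hat g)/\sigma_{\rm RCT}^2\le\kappa_++o(1)$ *as $|b|\to\infty$.*
3. $\int_1^Tb\,(R(\hat h,b)-1)\,db\ge3\log T-C$ *for all $T\ge1$.*

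*For the classes of Theorem 4.2, $\operatorname{Bias}(\hat g)\sim\sigma_{\rm RCT}^2/b$, and the integral in part 3 is $(3+o(1))\log T$.*

Part 3 says that the excess risk at large biases is at least $3/b^2$ on logarithmic average. The three standard classes attain this bound, so no other regular class improves on them in this respect.

## 5 Comparison with minimax regret

The adaptation regret of $g$ on a set $\Gamma$ is its worst-case integrated MSE over $\Gamma$, divided by the smallest such value among equivariant estimators. A minimax regret estimator minimizes the supremum of this ratio over a class. By (2), the denominator lies between $w\sigma_{\rm OS}^2$ and $\sigma_{\rm RCT}^2$. Corollary 4.4 thus bounds the regret of $\hat g$ by an absolute multiple of $\sigma^2/\sigma_{\rm OS}^2$ on every set. Its regret is nevertheless never minimax.

**Proposition 5.1.** *Suppose that $\limsup_{|b|\to\infty}R(h,b)<\sup_bR(h,b)$. Then there are a rule $\tilde h$ and $\gamma>0$ such that*

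$$\sup_{\Pi\in\Gamma}B(\tilde h,\Pi)\le\sup_{\Pi\in\Gamma}B(h,\Pi)-\gamma<\infty\qquad\text{for every solid }\Gamma.$$

**Corollary 5.2.** *A minimax regret estimator over any class of solid sets satisfies $\limsup_{|b|\to\infty}\operatorname{MSE}=\sup_b\operatorname{MSE}$. Unless it is the RCT estimator, this value exceeds $\sigma_{\rm RCT}^2$. The robust empirical Bayes estimator of a regular class is not a minimax regret estimator over any class of solid sets.*

Table 1 compares these results with the simulations of Delatte (2026a) at the largest bias considered there, which is three to four standard errors. The three empirical Bayes estimators are already near the common asymptotic value.

*Table 1: Absolute bias at $b=1$, computed from Tables 1 and 9 of Delatte (2026a). The last column is that paper's soft-thresholding approximation.*

| | $\sigma_{\rm RCT}^2/b$ | Emp. Bayes $\Gamma_1$ | Emp. Bayes $\Gamma_2$ | Emp. Bayes $\Gamma_3$ | Regret $\Gamma_1$ | Regret $\Gamma_2$ |
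|---|---|---|---|---|---|---|
| Design 1 | 0.088 | 0.106 | 0.111 | 0.104 | 0.331 | 0.403 |
| Design 2 | 0.058 | 0.056 | 0.059 | 0.045 | 0.366 | 0.405 |

## References

ARMSTRONG, T. B., P. KLINE, AND L. SUN (2025): "Adapting to misspecification," *Econometrica*, 93(6), 1981–2005.

BARLETTA, L., AND A. DYTSO (2026): "Fisher information and support complexity of Gaussian mixtures," arXiv:2610.21726.

BERGER, J., AND L. M. BERLINER (1986): "Robust Bayes and empirical Bayes analysis with ε-contaminated priors," *Annals of Statistics*, 14(2), 461–486.

BICKEL, P. J. (1981): "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Annals of Statistics*, 9(6), 1301–1309.

——— (1983): "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*, 511–528. Academic Press.

——— (1984): "Parametric robustness: small biases can be worthwhile," *Annals of Statistics*, 12(3), 864–879.

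BREIMAN, L. (1995): "Better subset regression using the nonnegative garrote," *Technometrics*, 37(4), 373–384.

BROWN, L. D. (1971): "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Annals of Mathematical Statistics*, 42(3), 855–903.

CARVALHO, C. M., N. G. POLSON, AND J. G. SCOTT (2010): "The horseshoe estimator for sparse signals," *Biometrika*, 97(2), 465–480.

CYCON, H. L., R. G. FROESE, W. KIRSCH, AND B. SIMON (1987): *Schrödinger Operators*. Springer.

DAWID, A. P. (1973): "Posterior expectations for large observations," *Biometrika*, 60(3), 664–667.

DELATTE, P. (2026a): "Adaptive bias-variance trade-off: a robust Bayesian approach," manuscript, October 23.

——— (2026b): "Regret bounds for empirical Bayes combination estimators," manuscript, as cited in Delatte (2026a).

FIGUEIREDO, M. A. T., AND R. D. NOWAK (2001): "Wavelet-based image estimation: an empirical Bayes approach using Jeffreys' noninformative prior," *IEEE Transactions on Image Processing*, 10(9), 1322–1331.

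HODGES, J. L., AND E. L. LEHMANN (1951): "Some applications of the Cramér–Rao inequality," *Proceedings of the Second Berkeley Symposium*, 13–22.

HUBER, P. J. (1974): "Fisher information and spline interpolation," *Annals of Statistics*, 2(5), 1029–1033.

JIANG, W., AND C.-H. ZHANG (2009): "General maximum likelihood empirical Bayes estimation of normal means," *Annals of Statistics*, 37(4), 1647–1684.

JOHNSTONE, I. M. (2019): *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.

JOHNSTONE, I. M., AND B. W. SILVERMAN (2004): "Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences," *Annals of Statistics*, 32(4), 1594–1649.

KOENKER, R., AND J. GU (2026): "A note on robustifying empirical Bayes," arXiv:2603.00704.

SHTARKOV, Y. M. (1987): "Universal sequential coding of single messages," *Problems of Information Transmission*, 23(3), 175–186.

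## Appendix A Proofs and additional results

### A.1 Preliminary estimates and proof for Section 2

Let $b\sim\Pi$ and $D=b+Z$, with $Z$ an independent standard normal. Then $s(D)=-\mathbb E[Z\mid D]$, so $\mathbb Es(D)^4\le3$. The posterior variance is $1+s'\ge0$. Jensen's inequality applied to $\mathbb E[e^{Z^2/2}\mid D]=\phi(0)/\psi(D)$ gives

$$s^2+(1+s')\le2\log(\phi(0)/\psi). \tag{A.1}$$

In particular, $s$ and $s'$ grow at most polynomially. Put

$$r(b)=R(h_\Pi,b)-1,\qquad v(b)=\max_{|a|\le|b|}r(a),\qquad G=Ps.$$

By Stein's identity,

$$r=P(2s'+s^2)=2G'+P(s^2). \tag{A.2}$$

We will also use $\sup\psi\le\frac12\int|\psi'|\le\frac12 I(\psi)^{1/2}$.

**Lemma A.1.** *Let $\Pi$ be least favorable in a solid set $\Gamma$. Then $\Pi$ is unique and symmetric, $B(h_\Pi,\Pi')\le B(h_\Pi,\Pi)$ for all $\Pi'\in\Gamma$, and $r=v$ on the support of $\Pi$.*

*Proof.* Fisher information is strictly convex on positive probability densities, and $\psi$ determines $\Pi$. This gives uniqueness, and hence symmetry.

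Let $h_t$ be the Bayes rule of $(1-t)\Pi+t\Pi'\in\Gamma$. Then

$$B(h_\Pi,\Pi)\ge(1-t)B(h_t,\Pi)+tB(h_t,\Pi')\ge(1-t)B(h_\Pi,\Pi)+tB(h_t,\Pi').$$

So $B(h_t,\Pi')\le B(h_\Pi,\Pi)$. As $t\downarrow0$, $h_t\to h_\Pi$ pointwise, and Fatou's lemma gives the stated inequality.

Finally, $r$ is even and continuous. If $r(b_0)<v(b_0)$ at a support point, then $r(a)>r(b_0)$ for some $|a|<|b_0|$. Moving the mass near $b_0$ to $a$ stays in $\Gamma$ and increases $B(h_\Pi,\cdot)$, a contradiction. ∎

**Lemma A.2.** *There is an absolute constant $C$ such that, for $\Pi\in\mathcal L$ and $1\le T<T'$:*

(a) $-24/T^2\le v(T)\le96/\big[(T'-T)^2\,\Pi(|b|\ge T')\big]$;

(b) $\int_{-T}^Ts^2\le C\big(T'v(T')_++(T'-T)^{-1}\big)$;

(c) $\int_{|x|>T}s^2\psi\le C/T^2$;

(d) $2T\psi(0)\le\exp\big(C\,\Pi(|b|\ge3T)^{-1/2}\big)$.

*Proof.* Let $u$ be Lipschitz with compact support. By (A.2), $\int P(s^2)u^2=\int ru^2+4\int Guu'$. Since $r\le v$, $G^2\le P(s^2)$, and $4Guu'\le\frac12G^2u^2+8u'^2$,

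$$\int P(s^2)u^2\le2\int vu^2+16\int u'^2.$$

The choice $u(b)=(1-|b|/T)_+$ gives the lower bound in (a), for every $T>0$. The trapezoid equal to $1$ on $[-T,T]$ and $0$ outside $[-T',T']$ gives (b), because $P(u^2)\ge1/3$ on $[-T,T]$.

Next let $0\le\chi\le1$ be $\lambda$-Lipschitz. Put $\alpha=\mathbb E[\chi^2(b)\mid D]$ and $\beta=\operatorname{Cov}(\chi^2(b),b\mid D)$. By Lemma A.1, with $s=s(D)$,

$$\int v\chi^2\,d\Pi=\mathbb E[\chi^2(b)(2Zs+s^2)]=-\mathbb E[\alpha s^2]-2\mathbb E[\beta s].$$

Let $b'$ be a second posterior draw, independent of $b$ given $D$. Then

$$|\beta|=\tfrac12\big|\mathbb E[(\chi^2(b)-\chi^2(b'))(b-b')\mid D]\big|\le\lambda\,\alpha^{1/2}\,\mathbb E[(b-b')^4\mid D]^{1/2}.$$

Both $D-b$ and $D-b'$ are standard normal, so $\mathbb E(b-b')^4\le48$. Hence

$$\int v\chi^2\,d\Pi+\tfrac12\mathbb E[\chi^2(b)s^2]\le96\lambda^2. \tag{A.3}$$

For the upper bound in (a), we may assume $v(T)>0$. Let $\chi$ rise linearly from $0$ at $|b|=T$ to $1$ at $|b|=T'$, and apply (A.3).

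For (c), let $\chi$ rise from $0$ at $|b|=T/4$ to $1$ at $|b|=T/2$. The lower bound on $v$ and (A.3) give $\mathbb E[\chi^2s^2]\le C/T^2$. Also,

$$\mathbb E[(1-\chi^2)s^2;\,|D|>T]\le\sqrt3\,\mathbb P(|Z|>T/2)^{1/2}\le C/T^2.$$

For (d), parts (a) and (b) give $\int_{-T}^Ts^2\le C/[T\,\Pi(|b|\ge3T)]$. So $\log\psi$ varies by at most $C\,\Pi(|b|\ge3T)^{-1/2}$ on $[-T,T]$. Now use $\int_{-T}^T\psi\le1$. ∎

*Proof of Proposition 2.1.* The sets are clearly solid. The Bayes risk is weakly continuous in the prior, since $\psi$ and $\psi'$ converge locally uniformly and $\mathbb Es^4\le3$ controls the tails.

Let $\eta_n\to\eta$ in the parameter range. The priors $\Pi_{\eta_n}$ are tight. This is immediate for $\Gamma_1$ and $\Gamma_2$. For $\Gamma_3$ it follows from Lemma A.2(d) and $\psi(0)\ge\varepsilon\phi(0)$. Their limit points lie in $\Gamma(\eta)$, and every element of $\Gamma(\eta)$ is a limit of elements of $\Gamma(\eta_n)$. So each limit point is least favorable, and equals $\Pi_\eta$ by uniqueness.

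Each class increases from $\{\delta_0\}$ to a weakly dense union. Hence $I(\psi_\eta)\to0$, and $\sup\psi_\eta\to0$, at the far end of the range. This gives both the escape of mass and the existence of a maximizer. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 3.1.* We pass to subsequences freely and drop the index $n$ except on $f_n$.

**Step 1: convergence of the densities.** By Lemma A.2(c), $\sqrt{f_n}$ is bounded in $H^1(\{|t|>\delta\})$ for each $\delta>0$. So $f_n$ converges locally uniformly off the origin to a continuous even function $f$.

The laws of $D/L$ and $b/L$ have a common limit $\Lambda$ on $[-\infty,\infty]$. It has density $f$ and possibly atoms at $0$ and $\pm\infty$. Under either hypothesis, $\Lambda$ charges both $\{|t|<1\}$ and $\{|t|>1\}$. Let $t^*>1$ be the right endpoint of its support.

Lemma A.2(a,b) shows that $L^2v(Lt)$ is locally bounded on $(0,t^*)$ and that $\int_{-TL}^{TL}s^2=O(1/L)$ for each $T<t^*$. Thus $\log f_n$ is equicontinuous on $[-T,T]$. For $1<T<t^*$, the mass of $f_n$ on this interval is bounded above and below. So $f_n$ converges uniformly there to a positive limit, and $\Lambda$ has no atom at $0$.

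By Lemma A.2(d), $2Tf(0)\le\exp(C\Lambda(\{\pm\infty\})^{-1/2})$ for every $T$. So there is no mass at infinity either. Hence $f$ is a probability density, positive exactly on $(-t^*,t^*)$, and $f_n\to f$ in $L^1$. By Helly's theorem, $L^2v(Lt)\to W(t)$ a.e. on $(0,t^*)$, with $W$ nondecreasing.

**Conventions.** In Steps 2–4, bounds hold on $LJ$ for every compact interval $J\subset(0,t^*)$, with constants independent of $n$. Integrals without a cutoff or a kernel are over $LJ$.

Since $\Pi([-L,L])$ is bounded below, (A.1) gives $s(x)^2+|s'(x)|=O((L+|x|)^2)$ on all of $\mathbb R$. In each Gaussian convolution below, points outside a slightly larger interval $LJ'$ therefore contribute less than any power of $1/L$. We omit these contributions.

Put

$$\mu=L\Pi,\qquad p=P\mu,\qquad q=Pp,\qquad\omega=q-p.$$

By Step 1, $p$ and $q$ are bounded above and below, $v=O(L^{-2})$, and $\int s^2=O(1/L)$. The measure $\mu$ gives bounded mass to unit intervals, so $s$ and each derivative of $p$, $q$, and $s$ are $O(1)$.

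We have $p'=sp$, $q'=\phi*p'$, $q''=\phi'*p'$, and $\omega(x)=\mathbb E[p(x+Z)-p(x)]$. Therefore

$$\int\big(s^2+p'^2+q'^2+q''^2+\omega^2+\omega'^2\big)=O(1/L). \tag{A.4}$$

Integration by parts gives $\int p''^2=O(1)-\int p'p'''=O(1)$. Therefore

$$\int(s'^2+\omega''^2)=O(1). \tag{A.5}$$

**Step 2: an energy inequality.** We claim that

$$\int(v-r)+\int(s-q'/q)^2=O(L^{-2}). \tag{A.6}$$

Let $\chi(x)=\chi_0(x/L)$, where $\chi_0\ge0$ is smooth, has compact support in $(0,t^*)$, and equals $1$ on $J$. Let $d\nu=p\,dx-d\mu$, so that $P\nu=\omega$. Since $v-r$ vanishes on the support of $\mu$,

$$\int(v-r)\chi p\,dx+\int r\chi\,d\nu=\int v\chi\,d\nu=\int\big(P(v\chi)-v\chi\big)\,d\mu. \tag{A.7}$$

Because $v$ is monotone, $F=v\chi$ has total variation $O(L^{-2})$. The Gaussian tail bound gives $|PF(b)-F(b)|\le C\int\phi(b-x)\,|dF|(x)$. So the right side of (A.7) is at most $C\int p\,|dF|=O(L^{-2})$.

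By (A.2), $\int r\chi\,d\nu=\int(2s'+s^2)P(\chi\nu)$. Taylor expansion of $\chi$ inside the convolution gives

$$P(\chi\nu)=\chi\omega+\chi'\omega'+\tfrac12\chi''(\omega''+\omega)+O(L^{-3}).$$

We integrate each term against $2s'+s^2$.

- The remainder contributes $O(L^{-2})$, because the interval has length $O(L)$.
- The $\chi''$ term contributes $O(L^{-2})$, by (A.4) and (A.5).
- For the $\chi'$ term, $\int s^2\chi'\omega'=O(L^{-2})$. Using $\omega'=q'-sp$ and (A.4),
$$2\int s'\chi'\omega'=-2\int s(\chi'q')'+\int s^2(\chi'p)'=O(L^{-2}).$$
- The main term equals $\int\chi(s^2\omega-2s\omega')-2\int s\chi'\omega$. The last integral is $O(L^{-2})$ by (A.4).

Now

$$s^2\omega-2s\omega'=q\,(s-q'/q)^2+s^2p-q'^2/q.$$

By Cauchy–Schwarz, $q'^2=(P(sp))^2\le q\,P(s^2p)$. Hence

$$\int\chi\,(s^2p-q'^2/q)\ge\int(\chi-P\chi)s^2p=O(L^{-3}).$$

Thus $\int r\chi\,d\nu\ge\int\chi q(s-q'/q)^2-O(L^{-2})$. Since $v\ge r$, (A.6) follows from (A.7).

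**Step 3: local bounds.** We have $2G'\le v=O(L^{-2})$ and $\int G^2=O(1/L)$. The second bound supplies points on each side of $LJ$, within a larger interval $LJ'$, where $G=O(1/L)$. The first then gives $G=O(1/L)$ throughout $LJ$.

Suppose that $\int_x^{x+1}s^2=O(N)$ uniformly, where $N\ge L^{-2}$. Then $|p(z)-p(x)|=O((1+|z-x|)\sqrt N)$. Inserting this in $q'=\phi*(sp)$ and $q''=\phi'*(sp)$ gives

$$q'=pG+O(N),\quad q''=pG'+O(N),\quad P(s^2)=O(N),\quad\omega=O(\sqrt N). \tag{A.8}$$

We may first take $N=1/L$, which gives $q'=O(1/L)$. By (A.6), we may then take $N=L^{-2}$.

Now use the identities

$$2G'=v-(v-r)-P(s^2),\qquad\omega'=p\,(q'/q-s)+\omega q'/q.$$

With (A.6) and (A.8), they yield

$$\sup_x\int_x^{x+1}|q''|=O(L^{-2}),\qquad\int\omega'^2=O(L^{-2}). \tag{A.9}$$

**Step 4: the ripples are $o(1/L)$.** Fix $\delta\in(0,1)$ and let $K=\sqrt{2\log L}$. Take a smooth even partition of unity $a_1+a_2+a_3=1$ in the frequency variable $k$, with supports in

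$$\{|k|\le K-\delta\},\qquad\{\,\big||k|-K\big|\le2\delta\},\qquad\{|k|\ge K+\delta\},$$

and with derivative bounds depending only on $\delta$.

The Fourier transforms of $\omega'$ and $q''$ are $ik(e^{-k^2}-e^{-k^2/2})\hat\mu$ and $-k^2e^{-k^2}\hat\mu$. Hence

$$\omega'=A_1*q''+A_2*\omega'+A_3*\mu,$$

where

$$\hat A_1=ia_1\frac{e^{k^2/2}-1}{k},\qquad\hat A_2=a_2,\qquad\hat A_3=ika_3\,(e^{-k^2}-e^{-k^2/2}).$$

These multipliers are smooth. Four integrations by parts bound $(1+|z|)^4|A_j(z)|$, for $j=1,2,3$, by

$$C_\delta K^5e^{(K-\delta)^2/2}=o(L),\qquad C_\delta,\qquad C_\delta K^5e^{-(K+\delta)^2/2}=o(1/L),$$

respectively. Also $\|A_2\|_2^2\le4\delta/\pi$.

Each of $q''$, $\omega'$, and $\mu$ has total absolute mass $O(L)$ on $\mathbb R$. So points at distance of order $L$ or more contribute $o(1/L)$ to each convolution. For the remaining points, (A.9) and the local bound on $\mu$ show that:

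- the first convolution is $o(L)\cdot O(L^{-2})$;
- the second is at most $C\sqrt\delta/L$ by Cauchy–Schwarz, with $C$ independent of $\delta$;
- the third is $o(1/L)$.

Letting $\delta\downarrow0$ gives $\omega'=o(1/L)$. By (A.8),

$$s=(q'-\omega')/p=G+o(1/L). \tag{A.10}$$

**Step 5: the limit equation.** The functions $G_n(t)=LG(Lt)$ are bounded on $J$ and satisfy

$$2G_n'(t)=L^2v(Lt)-L^2(v-r)(Lt)-L^2P(s^2)(Lt).$$

The first and third terms are bounded. The second tends to zero in $L^1(J)$ by (A.6). So a subsequence of $G_n$ converges locally uniformly on $(0,t^*)$ to a locally Lipschitz function $y$.

By (A.10), $f_n'/f_n=Ls(L\,\cdot)$ has the same limit. Thus $y=f'/f$, and the third term tends to $y^2$. This proves (3) and the convergence of $f_n'$.

Finally, $G(0)=0$ and $2G'\le v$ give $2G_n(t)\le tL^2v(L)$ for $0<t\le1$. Hence $\limsup_{t\downarrow0}y(t)\le0$. ∎

*Proof of Proposition 3.2.* Put $H=f\,(W-y^2)/2$, which equals $fy'$ a.e. By (3), $dH=\frac12f\,dW\ge0$.

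Suppose $H(t_0)=c>0$. Then $y'\ge c/f$ beyond $t_0$. So $y$ is bounded below there, $f$ cannot reach zero, and $t^*=\infty$. Since $\int_{t_0}^\infty1/f=\infty$, we get $y\to+\infty$, which contradicts integrability. Hence $y$ is nonincreasing. The condition at zero gives $y\le0$, so $f$ is log-concave on $\mathbb R$.

Put $u=\sqrt f$, so that $u''=Wu/4$. If $\kappa_f=0$, then $y=0$ on $(0,1]$, so $W\ge0$ beyond $1$. Then $u$ is convex and nondecreasing on $[1,t^*)$, which is impossible. So $\kappa_f>0$. Integrating $f(t)\le f(1)e^{\kappa_f(1-|t|)}$ gives the lower bound in (4).

For the upper bound, let $u_0(t)=\cos\theta t$ and $\Omega=u'u_0-uu_0'$ on $(0,\min(t^*,\pi/(2\theta)))$. Then

$$\Omega(0+)\le0,\qquad\Omega(1)=0,\qquad\Omega'=(W/4+\theta^2)\,uu_0.$$

Because $W$ is nondecreasing, $\Omega'$ changes sign at most once, from negative to positive. Thus $\Omega\le0$ before $1$. Since $\int_0^1\Omega'\ge0$, we also have $\Omega'\ge0$, and so $\Omega\ge0$, after $1$.

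The ratio $u/u_0$ is therefore minimized at $1$. In particular $t^*\ge\pi/(2\theta)$, and

$$f(t)\ge f(1)\frac{\cos^2\theta t}{\cos^2\theta}\qquad\text{for }|t|\le\frac{\pi}{2\theta}. \tag{A.11}$$

Integrating gives the upper bound in (4).

If $\kappa_f\ge1$, then $\int_1^\infty f\le f(1)\le\int_0^1f$, so the tail mass is at most $1/2$. If $\kappa_f\le1$, then $\theta<\pi/4$, and (A.11) gives $\int_1^2f\ge(\frac12-\frac1\pi)f(1)$. Since $\int_0^1f\le(e-1)f(1)$, the tail mass exceeds $0.09$. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* By symmetry we consider $x>0$. Take any sequence of regular classes and any $L=L_n\to\infty$.

We first show that

$$\liminf L\bar\psi(L)\ge1/(2e). \tag{A.12}$$

Along the path $\Pi^t$, the probability $\mathbb P(|D|>L)$ is continuous. For large $L$ it starts below $1/20$, and it tends to $1$. Let $t_2$ be the first time it equals $3/4$. Let $t_1$ be the last earlier time it equals $1/20$.

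Theorem 3.1 applies to any choice of times in $[t_1,t_2]$. By Proposition 3.2, limit profiles have $\kappa_f>1$ at $t_1$ and $\kappa_f<1$ at $t_2$. For large $n$, the continuous function $t\mapsto-Ls_{\Pi^t}(L)$ therefore equals $1$ somewhere in $[t_1,t_2]$. Every limit profile of the priors so obtained has $\kappa_f=1$, and hence $f(1)\ge1/(2e)$. This proves (A.12).

By (A.12), Theorem 3.1 applies to the priors selected at $x=L$. Along a subsequence, $\kappa(L)\to\kappa_f=2\theta\tan\theta$ and $L\bar\psi(L)\to f(1)$, where

$$\frac1{2e}\le f(1)\le\frac{2\theta}{\pi}\cos^2\theta\le c^*. \tag{A.13}$$

The function $\theta\cos^2\theta$ is strictly log-concave, so $\theta\in[\theta_-,\theta_+]$ and $\kappa_f\in[\kappa_-,\kappa_+]$. The sequences were arbitrary, so the limiting bounds in parts 1 and 2 hold uniformly over classes.

Bounded values of $x$ are covered by $\phi\le\bar\psi\le\phi(0)$. With (A.1), this also gives $|x-\hat h(x)|\le|x|$.

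For part 3, each function $\log\psi_\eta(x)+x^2/2$ is convex. So is their supremum, and $\hat h(x)$ is a subgradient of the supremum at $x$. Hence $\hat h$ is nondecreasing, and

$$\int_1^T\kappa(x)\frac{dx}{x}=\log\bar\psi(1)-\log\bar\psi(T)=\log T+O(1).\qquad∎$$

*Proof of Theorem 4.2.* For the moment class, the selected marginal is $\mathcal N(0,\max(1,x^2))$. So $\kappa(x)=1$ for $|x|\ge1$.

If the class contains every $\Gamma_2(m)$, then (5) gives $\liminf x\bar\psi(x)\ge c^*$. In (A.13), we then have $f(1)=c^*$, and $\theta$ must maximize $\theta\cos^2\theta$. That is, $2\theta\tan\theta=1$.

For the contamination class, let $f$ be a limit profile of the selected priors. Apply Lemma A.1 with $\Pi'=\varepsilon\delta_0+(1-\varepsilon)\delta_a$ for every $a$. It shows that $r$ attains its global maximum at each nonzero support point.

For every $\delta>0$, the support meets $(0,\delta L)$ when $n$ is large, so $v$ is constant on $[\delta L,\infty)$. Hence $W$ is constant and $\sup v=O(L^{-2})$. By Lemma A.2(b), $\log f_n$ is then equicontinuous on every compact interval, so $t^*=\infty$.

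A positive square-integrable solution of $u''=Wu/4$ on $(0,\infty)$ with constant $W$ is a decaying exponential. Thus $f(t)=\frac12\kappa_fe^{-\kappa_f|t|}$. The bound $f(1)\ge1/(2e)$ forces $\kappa_f=1$ and $f(1)=1/(2e)$. ∎

*Proof of Proposition 4.3.* The squared cosine prior on $[-m,m]$ has Fisher information $\pi^2/m^2$, and convolution does not increase Fisher information. The least favorable marginal of $\Gamma_2(m)$ is therefore at most $\pi/(2m)$. In particular, maximizers exist and the class is regular.

Fix $\theta\in(\theta_-,\theta_+)$ and put $x_k=(2\theta/\pi)k!$. We compare likelihoods at $x_k$.

- The sets $\Gamma_2(j!)$ with $j>k$ give $o(1/x_k)$, by the bound just noted.
- Those with $j<k$ give at most $\phi(x_k-(k-1)!)=o(1/x_k)$.
- The contamination sets give at most $(1/(2e)+o(1))/x_k$, by Theorem 4.2.
- The set $\Gamma_2(k!)$ gives $((2\theta/\pi)\cos^2\theta+o(1))/x_k$, by (5).

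The last is the largest for large $k$, so (5) gives $\kappa(x_k)\to2\theta\tan\theta$. The set of limit points is closed, and so contains $[\kappa_-,\kappa_+]$. ∎

*Proof of Corollary 4.4.* Put $\hat s(x)=\hat h(x)-x$ and $\hat G=P\hat s$. Then

$$\operatorname{Bias}(\hat g)=-w\hat G(b),\qquad R(\hat h,\cdot)-1=2\hat G'+P(\hat s^2),\qquad\hat G'=\phi'*\hat s.$$

Part 1 follows from (2) and $|\hat s(x)|\le C/(1+|x|)$. Part 2 follows from Theorem 4.1, since $-b\hat G(b)=\mathbb E\kappa(b+Z)+o(1)$.

Next, $\log\bar\psi$ is Lipschitz with derivative $\hat s$. So $\int_1^T\hat G=-\log T+O(1)$. Integration by parts gives $\int_1^T2b\hat G'=2\log T+O(1)$. Also,

$$bP(\hat s^2)\ge b\hat G^2\ge-2\hat G-1/b,$$

and the right side integrates to $\log T+O(1)$. This proves part 3.

If $\kappa\to1$, then $-b\hat G(b)\to1$ and $b^2P(\hat s^2)(b)\to1$, which gives the last assertions. ∎

### A.4 Proofs for Section 5

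*Proof of Proposition 5.1.* The risk is finite for all large $|b|$, and hence finite and continuous everywhere. It attains its maximum at some $b_0$. There are $T>|b_0|$ and $c>0$ with $R(h,b)\le R(h,b_0)-c$ for $|b|>T$.

For a bounded measurable function $k$ with compact support, let $\dot R_k(b)=2\mathbb E_b[(h(D)-b)k(D)]$. These functions are bounded and continuous, and they form a linear space.

Suppose that none is strictly negative on $[-T,T]$. By Hahn–Banach separation, some probability measure on $[-T,T]$ integrates every $\dot R_k$ to zero. Then $h$ is a.e. its posterior mean. So $h$ is essentially bounded and its risk is unbounded, a contradiction.

We can therefore choose $k$ with $\dot R_k\le-1$ on $[-T,T]$. Let $\iota(b)=b$ for $|b|\le T$ and $\iota(b)=b_0$ otherwise. For small $t>0$ and all $b$,

$$R(h+tk,b)\le R(h,b)+t\dot R_k(b)+t^2\|k\|_\infty^2\le R(h,\iota(b))-t/2.$$

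Since $|\iota(b)|\le|b|$, the map $\iota$ sends every solid set into itself. Take $\tilde h=h+tk$ and $\gamma=t/2$. ∎

*Proof of Corollary 5.2.* If the equality failed, Proposition 5.1 would lower the regret on every solid set by at least $w^2\gamma/\sigma_{\rm RCT}^2$. The worst-case regret is finite in that case, so this contradicts optimality.

The rule $h(x)=x$ is a.e. the only rule with risk at most $1$ everywhere, by its admissibility (Hodges and Lehmann, 1951) and strict convexity of the loss. This gives the second assertion.

Finally, Corollary 4.4 shows that $R(\hat h,b)\to1$ as $|b|\to\infty$ and that $R(\hat h,b)>1$ for some $b$. So $\hat g$ violates the equality. ∎
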